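# Fewer Controller States Than Physical Neighbors for Every Physical Network of Polynomial Degree: Superposition over Expander Communication Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cover-based distributed observer recovers centralized performance by letting each agent estimate all of its physical neighbors. This paper asks whether one estimate per neighbor is needed when the physical network has no special structure. Consider $N$ subsystems with boundedly many inputs and outputs, a physical network of average degree $k$, and a stabilizing static feedback of the local measurements that follows this network. Let the agents communicate over a bounded-degree expander. On random physical networks, covers need $\min\{k,\sqrt N\}$ states per agent up to a logarithm, even if partial control sums may also be stored. We prove that, for fixed $\alpha>0$ and *every* physical network with $N^{\alpha}\le k\le N^{1-\alpha}$, a linear time-invariant controller with $O(\min\{k,\sqrt N\}^{1-\delta})$ states per agent reproduces the centralized trajectories to any accuracy, where $\delta=\delta(\alpha)>0$. For $k\le\sqrt N$, $O(N^{0.48})$ states suffice. The controller superposes unrelated couplings on common states and cancels the interference. We also prove a lower bound of order $\sqrt k$, and nearly attain it when $k$ is a small power of $N$ and the links lie among $k\sqrt N$ agents. The results are asymptotic, and the optimal exponent in general remains open.

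## I. Introduction

A distributed observer lets agents that each measure part of a plant imitate a centralized controller. Classical designs keep a copy of the whole state at every agent. Xu, Liu and Shi [1] reduce this burden by covering the physical network with sets that are connected in the communication network. Each agent estimates only the members of its own cover sets. Their design rests on the requirement, which they regard as necessary for centralized performance, that these sets contain all physical neighbors of the agent.

However, the local dimension is then at least the physical degree. Truncating the centralized gain lowers the degree when the gain decays in space, at some loss of performance [2]–[4]. Without truncation, the available savings come from parallel matrix–vector multiplication. If the entries of the gain are shared out among the agents, each agent handles $O(k)$ signals, or $O(\sqrt N)$ with a checkerboard partition [5], [6]. Better partitions need dense blocks, which a typical sparse network lacks. Related lower bounds are known for computations without cancellation [7].

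This paper investigates whether the barrier $\min\{k,\sqrt N\}$ belongs to the control problem or only to covers. We show that it belongs only to covers.

Our approach lets one state carry a sum of contributions meant for different agents. The ingredients have a history. Aggregating terms and correcting the cross terms goes back to fast matrix multiplication [8]. The partitions that we use to select the terms are due to Alon, Moitra and Sudakov [9], and such partitions have been applied to coded caching [10]. The closest work is coded computation on random graphs [11]. It saves communication when there is a shared broadcast channel and the data are replicated beforehand, whereas here links are local and every copy costs a state. Coding has also recently been shown to beat routing on specially constructed undirected unicast networks [12], where the largest possible gap is logarithmic [13].

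Two challenges arise. First, an agent cannot store the terms that interfere with its own, so the interference must be cancelled without being decoded. Second, in a very sparse network there are too few suitably placed couplings to superpose directly, and the interference is too widespread to be cancelled as a dense matrix. We therefore superpose whole switching networks. The interference is then again sparse, but it lies in smaller diagonal blocks and can be treated recursively.

The contributions are as follows. First, we determine the cost of covers on random physical networks up to logarithms, for expander communication (Theorem 1). Second, and mainly, we beat this cost by a polynomial factor on every physical network with $N^\alpha\le k\le N^{1-\alpha}$ (Theorems 2 and 4). To our knowledge, no such saving valid for all patterns was known, either in control or in matrix–vector multiplication. Finally, we bound the dimension of all linear controllers from below and give a class of networks on which the bound is nearly attained (Theorem 3).

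Section II states the problem. Section III analyzes covers and constructs the superpositions. Section IV turns them into controllers. Section V computes an explicit exponent, and Section VI concludes.

*Notations:* Write $[n]=\{1,\dots,n\}$. A matrix is *$t$-sparse* if each row and each column has at most $t$ nonzero entries. The binary entropy function is $h_2$. Constants in $O(\cdot)$ depend only on parameters declared fixed, and $\tilde O(\cdot)$ also hides a power of the logarithm of the matrix order.

| Symbol | Definition |
|---|---|
| $\mathcal N_i,\ \mathcal C_i$ | Physical and communication neighbors of agent $i$ |
| $k$ | Average size of $\mathcal N_i\cup\{i\}$ |
| $\Delta,\ \lambda$ | Maximum degree and routing congestion of the communication network |
| $\chi$ | Least load of a two-sided cover |
| $d^*$ | Least local dimension that recovers centralized performance |

## II. Problem Formulation

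### A. Objectives

Consider the subsystems
$$\dot x_i=\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}x_j+B_iu_i,\qquad y_i=C_ix_i,\qquad i\in[N],$$
where $u_i,y_i\in\mathbb R^\nu$ and $\nu$ is fixed throughout. In compact form, $\dot x=Ax+Bu$ and $y=Cx$. Put $\mathcal E_p=\{(i,j):j\in\mathcal N_i\cup\{i\}\}$, so that $|\mathcal E_p|=kN$. The physical network may be directed. The centralized law is
$$u=Ky,\qquad K_{ij}=0\ \text{ for }(i,j)\notin\mathcal E_p .$$
A distributed controller has the form
$$\dot z_i=\sum_{j\in\mathcal C_i\cup\{i\}}F_{ij}z_j+E_iy_i,\qquad u_i=H_iz_i+J_iy_i, \tag{1}$$
and its *local dimension* is $\max_i\dim z_i$.

Let $x_c$ and $x_r$ be the centralized and distributed trajectories from the same $x(0)$. We call $K$ *recoverable with dimension $d$* if, for each $\varepsilon>0$, some controller (1) of local dimension at most $d$ gives a Hurwitz closed loop with
$$\|x_r(t)-x_c(t)\|\le\varepsilon\,(\|x(0)\|+\|z(0)\|) \tag{2}$$
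for all $t\ge0$ and all initial states. For given networks, $d^*$ is the least $d$ that works for every plant and every stabilizing $K$.

We compare $d^*$ with a generous notion of cover. A *two-sided cover* consists of sets $\mathcal X_j\ni j$ and $\mathcal U_i\ni i$, each connected in the communication network. For every $(i,j)\in\mathcal E_p$, the sets $\mathcal U_i$ and $\mathcal X_j$ must intersect or be joined by a communication link. Agents in $\mathcal X_j$ estimate $y_j$, and agents in $\mathcal U_i$ hold partial sums of $u_i$. The *load* is the largest number of these sets that contain one agent, and $\chi$ is the least possible load.

The cover sets $\mathcal O_p$ of [1] give a two-sided cover with $\mathcal U_i=\{i\}$ and $\mathcal X_j=\{j\}\cup\bigcup_{\mathcal O_p\ni j}\mathcal O_p$. Hence, however they are chosen, some agent $i$ keeps $\sum_{\mathcal O_p\ni i}|\mathcal O_p|\ge\chi-2$ estimates.

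### B. An illustrative example and preliminaries

Divide the agents into districts. Suppose that $j,i'$ lie in one district and $j',i$ in another. Form the single signal
$$z=K_{ij}y_j+K_{i'j'}y_{j'}$$
and add it to both $u_i$ and $u_{i'}$. Each input receives its intended term, plus an error that depends on a measurement in its own district. Changing the gains inside the districts removes both errors. If many pairs of couplings are treated in this way, all the errors accumulate in the same diagonal blocks. Their correction costs at most as much as those blocks would if they were dense. Section III superposes polynomially many couplings at once, and also pays for forming and delivering the sums.

**Assumption 1.** The matrix $A_c=A+BKC$ is Hurwitz.

**Assumption 2.** The communication network is undirected and connected.

The *routing congestion* $\lambda$ is the least number with the following property. For every permutation $\pi$ of $[N]$, there are communication paths from $i$ to $\pi(i)$, $i\in[N]$, such that each agent lies on at most $\lambda$ of them. Expanders with bounded degree and edge expansion bounded away from zero have $\lambda=O(\log N)$ [14].

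**Lemma 1** (König; Beneš [15]).

1. Every $t$-sparse matrix, with $t$ an integer, is a sum of $t$ matrices that are $1$-sparse. Likewise, if each agent is the origin of at most $t$ path requests and the destination of at most $t$, the requests can be routed with at most $t\lambda$ paths through any agent.
2. Every $1$-sparse matrix with rows and columns indexed by $[s]^h$ is a product $G_{2h-1}\cdots G_1$ of $1$-sparse matrices, where $G_l$ only connects indices that agree outside digit $\min\{l,2h-l\}$.

Part 1 is edge coloring of bipartite multigraphs. Part 2 is rearrangeability of the radix-$s$ Beneš network, with the weights absorbed in $G_1$.

We also use a standard tail bound. If $X$ is a sum of independent indicators with mean at most $\mu$, then $\mathbb E\exp(X)\le\exp(2\mu)$. Therefore
$$\Pr(X\ge2\mu+a)\le\exp(-a). \tag{3}$$

**Remark 1.** With $C_i=I$, the law $u=Ky$ is the benchmark of [1] with measured local states. Unmeasured states can be handled by a centralized dynamic controller, provided that its matrices follow the physical network and it has boundedly many states per subsystem. Such a controller is a static gain for the plant augmented with local integrators, so our upper bounds apply to it.

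## III. Design of the Superposition Scheme

### A. The cost of covers

**Theorem 1.**

1. For all networks, $\chi=O(\lambda\min\{k,\sqrt N\})$.
2. Choose $M\le N$ agents, and make each ordered pair of distinct chosen agents a physical link independently with probability $\rho$. Suppose that $k_0=\rho M^2/N\ge1$. With probability tending to one as $N\to\infty$, every communication network satisfies
$$\chi\ge\min\left\{\frac{k_0}{12(\Delta+2)\ln N},\ \frac{M}{\sqrt{8(\Delta+1)N}}\right\}.$$

*Proof.* 1) Split $\mathcal E_p$ into at most $N$ parts, each meeting $O(\min\{k,\sqrt N\})$ rows and columns. Use either parts of size at most $\lceil k\rceil$ or the square tiles of [5]. Give the parts to distinct agents. Let $\mathcal X_j$ be a chain of paths that starts at $j$ and visits all agents whose part meets column $j$. Define $\mathcal U_i$ in the same way for row $i$. Lemma 1 bounds the load.

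2) Let $P$ be the random set of links. With probability tending to one, $|P|\ge k_0N/2$ and
$$|P\cap(I\times J)|\le2\rho|I||J|+3(|I|+|J|)\ln N\qquad\text{for all }I,J\subseteq[N].$$
Indeed, by (3), the second statement fails with probability at most $\sum_{a,b\ge1}N^{-2(a+b)}$.

Take a two-sided cover of load $\chi$. For each agent $v$, let $I_v=\{i:v\in\mathcal U_i\}$, and let $J_v$ be the set of $j$ such that $\mathcal X_j$ meets $\mathcal C_v\cup\{v\}$. The rectangles $I_v\times J_v$ cover $P$, with $|I_v|\le\chi$ and $|J_v|\le(\Delta+1)\chi$. Thus
$$k_0/2\le2\rho(\Delta+1)\chi^2+3(\Delta+2)\chi\ln N .$$
One of the two terms on the right is at least $k_0/4$. ∎

The lower bound holds even if the communication network is designed after the physical network is known.

### B. Circuits

A *circuit* starts from the scalar input signals and applies a sequence of gates. A gate reads some existing signals and creates new ones, which are arbitrary linear combinations of those read. Each output is a designated signal. The *size* of a gate is the number of signals read plus the number created. The *width* of the circuit is the largest gate size, and its *cost* is the sum of the sizes. Section IV converts width $w$ and cost $W$ into local dimension $O(\lambda(w+W/N))$.

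Three elementary operations will be used.

**(O1) Addition.** Adding $t$ signals takes width at most $3$ and cost at most $3t$.

**(O2) Tiling.** For any $d\ge1$, a matrix with at most $m$ rows and columns has a circuit of width $O(d)$ and cost $O(m+m^2/d)$. Use one gate for each tile of side at most $\lceil d\rceil$, and add the results.

**(O3) Splitting.** Suppose that a matrix has at most $m$ rows and columns and at most $m\kappa$ nonzero entries, with $\kappa$ an integer. Split each row and column into pieces with at most $\kappa$ nonzero entries. This gives a $\kappa$-sparse matrix with at most $2m$ rows and columns. The original is recovered by repeating inputs and adding outputs, at cost $O(m)$.

### C. Selecting the superposed terms

An *$(n,R,\gamma)$-partition* splits $[n]^2$ into a set $\Gamma$ of size at most $\gamma n^2$ and at most $n^2/R$ *classes*, such that
$$(a,a')\ne(c,c')\text{ in the same class}\quad\Longrightarrow\quad(a,c')\in\Gamma. \tag{4}$$
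Members of a class will share signals, and their interference will fall in $\Gamma$.

For $e\in\mathbb F_2^r$ and $a,a'\in[q]^r$, let $e\cdot(a,a')$ be the pair obtained by exchanging the letters of $a$ and $a'$ on the support of $e$. This is a group action, and it has the following property:
$$e\cdot(a,a')=(c,c')\quad\Longrightarrow\quad a\text{ and }c'\text{ agree on the support of }e. \tag{5}$$
We also recall the Gilbert–Varshamov bound. For $0<\beta<1/2$, there is a linear code $\Lambda\subseteq\mathbb F_2^r$ with minimum distance at least $\beta r$ and size at least $2^{(1-h_2(\beta))r}$.

The next lemma gives the two constructions of [9] in the bipartite form needed here.

**Lemma 2** (after [9]). Let $q\ge2$ and $n=q^r$. An $(n,R,\gamma)$-partition exists in each of the following cases.

1. $R\le n/16^r$ and $\gamma=2\exp(-2r/q^4)$.
2. $R\le2^{(1-h_2(\beta))r}$ and $\gamma=\Pr(\mathrm{Bin}(r,1/q)\ge\beta r)$, where $0<\beta<1/2$.

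*Proof.* Identify $[n]$ with $[q]^r$.

1) Let $\mu$ be the mean of $\|a-a'\|^2$ over all pairs. Let $\Gamma$ consist of the pairs for which $\|a-a'\|^2$ differs from $\mu$ by more than $r$. Hoeffding's inequality gives $|\Gamma|\le\gamma n^2$.

The number of integer vectors of squared norm at most $2r$ is at most
$$\exp(r/2)\Big(\sum_{j\in\mathbb Z}\exp(-j^2/4)\Big)^r\le\exp(r/2)\,(1+\sqrt{4\pi})^r<8^r .$$
So $[q]^r$ can be colored greedily with $8^r$ colors such that distinct points of one color have squared distance above $2r$. Classify the pairs outside $\Gamma$ by the sum $a+a'$ and the color of $a$. This gives at most $16^rn$ classes. For distinct members $(a,a')$ and $(c,c')$ of a class, the parallelogram law yields
$$\|a-c'\|^2=\tfrac12\|a-a'\|^2+\tfrac12\|c-c'\|^2-\|a-c\|^2<\mu-r .$$
This proves (4).

2) Let $\Gamma$ consist of the pairs that agree in at least $\beta r$ positions. Its complement is invariant under the code $\Lambda$. No pair in the complement is fixed by a nonzero codeword, so its orbits have size $|\Lambda|\ge R$. Take these orbits as classes. Then (5) implies (4). ∎

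### D. Two-layer superposition

**Lemma 3.** Suppose that an $(n,R,\gamma)$-partition exists, with $R\ge1$. Let $b$ be a positive integer with $g=M/(nb)\ge1$. Let $K$ be an $M\times M$ matrix with at most $(nb)^2$ nonzero entries. For every $d\ge\max\{gR,b\}$, the matrix $K$ has a circuit of width $\tilde O(d)$ and cost
$$\tilde O\big(Mn+n^2b^2/R+\gamma M^2/d\big). \tag{6}$$

*Proof.* Put $m=nb$. Assign each row to one of $m$ row cells and each column to one of $m$ column cells, uniformly and independently. By (3), all cells have size at most $2g+\ln(8m)$ with probability at least $3/4$.

If the block of a pair of cells has rank at least $t$, it contains $t$ nonzero entries in distinct rows and columns. For a given pair of cells, this has probability at most $(m^{2t}/t!)\,m^{-2t}=1/t!$. Choose $t=O(\log M)$ with $t!\ge2m^2$. Then some assignment has cells of size $\tilde O(g)$ and blocks of rank less than $t$. Fix it.

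Label the cells by $(a,p)\in[n]\times[b]$, and factor each block through $\mathbb R^t$:
$$K_{ap,a'p'}=Y_{ap,a'p'}X_{ap,a'p'} .$$
Subdivide the classes so that each has at most $\lceil R\rceil$ members. There are then at most $2n^2/R$ classes, and (4) still holds. For each class $Z$ and all $p,p'\in[b]$, form the superposed signal
$$z_{Z,p,p'}=\sum_{(c,c')\in Z}X_{cp,c'p'}\,y_{c'p'}\in\mathbb R^t. \tag{7}$$
For each $(a,a')\in Z$ and each $p$, add to the output cell $(a,p)$ the vector
$$\sum_{p'}Y_{ap,a'p'}\,z_{Z,p,p'}. \tag{8}$$

One gate for each $(Z,p')$ computes (7) for all $p$. One gate for each $(Z,p)$ computes (8) for all $(a,a')\in Z$. Each of these gates has size $\tilde O(g|Z|+b)=\tilde O(d)$. Their total cost, including the final additions, is $\tilde O(bgn^2+b^2n^2/R)$, and $bgn^2=Mn$.

Let $\tilde K$ be the matrix so computed, and substitute (7) into (8). The terms with $(c,c')=(a,a')$ give exactly the blocks of $K$ whose first labels form a pair outside $\Gamma$. By (4), every other term has first labels $(a,c')\in\Gamma$. Hence $K-\tilde K$ is supported on at most $\gamma n^2$ blocks of side $\tilde O(M/n)$. By (O1) and (O2), it can be computed with width $O(d)$ and cost $\tilde O(Mn+\gamma M^2/d)$. ∎

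### E. Multilayer superposition

For a matrix with $Mk$ nonzero entries, the cells in Lemma 3 have about $\sqrt{M/k}$ members. When $k$ is small, they are too large for a gate. The next lemma avoids them, and it keeps the interference sparse.

**Lemma 4.** Fix an integer $h\ge1$. Let $q\ge2$ be an integer, let $r$ be a positive multiple of $8$, and put
$$R=2^{r/8},\qquad n=q^{2hr},\qquad Q=q^{r/4}.$$
Let $K$ be a $\kappa$-sparse $M\times M$ matrix, where $n\max\{R,\ln(8Mn)\}\le\kappa\le M$. Then $K=K_0+\sum_{e\neq0}K_e$, with fewer than $R^{2h}$ terms in the sum, such that the following hold.

1. $K_0$ has a circuit of width $O((M/n)^{1/h}R)$ and cost $O(M\kappa/R)$, with constants depending only on $h$.
2. Each $K_e$ with $e\ne0$ is $3\kappa$-sparse. After its rows and columns are reordered, it is a direct sum of $Q$ matrices, each with at most $3M/Q$ rows and columns.

*Proof.* **Step 1: Balancing.** Assign the rows and the columns uniformly and independently to $n$ row groups and $n$ column groups. By (3), except with probability $4Mn\exp(-\kappa/n)\le1/2$, every group has at most $3M/n$ members and every block $K_{aa'}$ is $t$-sparse, where $t=\lfloor3\kappa/n\rfloor$. Fix such an assignment.

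Put $s=\lceil(3M/n)^{1/h}\rceil$. Pad the groups with zero rows and columns to the common size $b=s^h=O(M/n)$. The added rows and columns are deleted from all matrices at the end.

**Step 2: Orbits.** Put $L=2h$. Since $1-h_2(1/4)>1/8$, there is a linear code $\Lambda\subseteq\mathbb F_2^r$ of size $R$ and minimum distance at least $r/4$. Label the groups by $[q]^{rL}$, and let $\Lambda^L$ act on pairs of labels by exchanging letters.

Call an orbit *free* if it has $R^L$ members. In each free orbit choose a representative, and write $(a(c),a'(c))$ for its image under $c=(c_1,\dots,c_L)\in\Lambda^L$. By Lemma 1,
$$K_{a(c)a'(c)}=\sum_{\tau=1}^tG^\tau_{L-1}(c)\cdots G^\tau_1(c). \tag{9}$$
Each factor is $1$-sparse, and the one digit that $G_l^\tau(c)$ can change depends only on $l$.

**Step 3: Superposition.** Fix a free orbit, and consider arrays $v=(v(c))_{c\in\Lambda^L}$ with $v(c)\in\mathbb R^b$. Let $\mathbf G_l^\tau$ multiply each $v(c)$ by $G_l^\tau(c)$. Let $S_l$ sum an array over its index $c_l$, so that $S_l^T$ repeats an array along that index. Define
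$$T=S_L^T\left[\sum_{\tau=1}^t\big(S_L\mathbf G^\tau_{L-1}S_{L-1}^T\big)\cdots\big(S_2\mathbf G_1^\tau S_1^T\big)\right]S_1. \tag{10}$$
Apply $T$ to the array $v(c)=y_{a'(c)}$, and add $(Tv)(c)$ to the output group $a(c)$. Doing this for all free orbits defines $K_0$.

The factor $S_{l+1}\mathbf G_l^\tau S_l^T$ preserves every $c_j$ with $j\ne l,l+1$, and all digits but one. It therefore splits into gates with $sR$ inputs and $sR$ outputs, of total size $2bR^{L-1}$. The bracket in (10) thus costs $O(tbR^{L-1})$. The outer maps and the additions cost $O(bR^L)$.

There are at most $n^2/R^L$ free orbits. So the width is $O(sR)$, and the cost is
$$O(n^2b+n^2bt/R)=O(Mn+M\kappa/R)=O(M\kappa/R).$$

**Step 4: Interference.** In (10), the index $c_l$ can change only at the factor $S_l^TS_l$, which occurs once. Hence there is exactly one sequence of indices leading from $\tilde c$ to $c$, namely
$$m_l=(c_1,\dots,c_l,\tilde c_{l+1},\dots,\tilde c_L).$$
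The corresponding block of $T$ is
$$T(c,\tilde c)=\sum_{\tau=1}^tG^\tau_{L-1}(m_{L-1})\cdots G_1^\tau(m_1).$$
A product of $1$-sparse matrices is $1$-sparse, so $T(c,\tilde c)$ is $t$-sparse. By (9), $T(c,c)=K_{a(c)a'(c)}$.

For nonzero $e\in\Lambda^L$, define $K_e$ as the sum of the following contributions.

- Each member $(a(c),a'(c))$ of a free orbit contributes $-T(c,c+e)$ at block position $(a(c),a'(c+e))$.
- Each remaining pair $(a,a')$ is fixed by some nonzero $e$. For one such $e$, it contributes $K_{aa'}$ at position $(a,a')$.

Then $K=K_0+\sum_{e\ne0}K_e$.

In both cases, a pair $(a,a')$ contributes at most one $t$-sparse block to $K_e$. Its row group is $a$, and its column group is the second component of $e\cdot(a,a')$. Since $e$ permutes the pairs, each row group and each column group receives at most $n$ contributions. Thus $K_e$ is $nt$-sparse, and $nt\le3\kappa$.

By (5), the row and column labels of every contribution agree on the support of $e$, which has at least $r/4$ positions. Sorting the groups by their letters in $r/4$ of these positions gives the $Q$ diagonal blocks. ∎

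The interference is a problem of the same kind on smaller matrices, which permits an induction.

**Proposition 1.** For every $\ell\ge1$ there are $\delta>0$ and $c_\ell$ with the following property. If $\kappa\ge1$ and $1\le M\le\kappa^\ell$, then every $\kappa$-sparse matrix with at most $M$ rows and columns has a circuit of width at most $c_\ell\kappa^{1-\delta}$ and cost at most $c_\ell M\kappa^{1-\delta}$.

*Proof.* For $\ell\le3/2$, apply (O2) with $d=\sqrt M$. This gives $\delta=1/4$.

Suppose that the statement holds for some $\ell\ge3/2$, with $1/\delta$ an integer at least $4$. Put $h=\lceil2\ell\rceil$. We prove it for
$$\ell'=\ell+\frac1{32h},\qquad \delta'=\frac{\delta}{32h}.$$
This suffices, because the iterates of $\ell\mapsto\ell'$ are unbounded.

We may assume that $\kappa$ is large, since otherwise $M$ is bounded. We may also assume that the matrix is $M\times M$ with $\kappa^\ell<M\le\kappa^{\ell'}$. Take $q=2^{1/\delta}$, and let $r$ be the largest multiple of $8$ with $n=q^{2hr}\le\sqrt\kappa$. Then
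$$n=\Theta(\kappa^{1/2}),\qquad R=n^{\delta/(16h)}=\Theta(\kappa^{\delta'}),\qquad Q=n^{1/(8h)}=\Theta(\kappa^{1/(16h)}).$$
Lemma 4 applies for large $\kappa$. Since $M/n\le\kappa^\ell$, the circuit for $K_0$ has width $O(\kappa^{1/2+\delta'})=O(\kappa^{1-\delta'})$ and cost $O(M\kappa^{1-\delta'})$.

The diagonal blocks of each $K_e$ are $3\kappa$-sparse. Their side is at most
$$3M/Q=O(\kappa^{\ell-1/(32h)}),$$
which is at most $(3\kappa)^\ell$ for large $\kappa$. The induction hypothesis therefore gives each $K_e$ a circuit of width $O(\kappa^{1-\delta})$ and cost $O(M\kappa^{1-\delta})$. There are fewer than $R^{2h}\le\kappa^{\delta/16}$ such matrices. Computing and adding them costs $O(M\kappa^{1-15\delta/16})=O(M\kappa^{1-\delta'})$. ∎

## IV. Distributed Control Law and Its Dimension

### A. Control law and performance recovery

**Lemma 5.** Under Assumptions 1 and 2, if $K$ has a circuit of width $w\ge1$ and cost $W$, then $K$ is recoverable with dimension $O(\lambda(w+W/N))$.

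*Proof.* Give each gate in turn to the currently least loaded agent. Every agent receives gates of total size at most $w+W/N$.

For each signal, request a chain of paths. The chain starts at the agent that measures or creates the signal, and visits every agent that reads it or uses it as a control input. An agent is the origin of at most $w+W/N+2\nu$ requests, and the destination of at most as many. Route them by Lemma 1.

Introduce one state for each signal at its origin, and one copy at each subsequent node of each path. Each agent then has $O(\lambda(w+W/N))$ states. The gate equations and the copying equations take the form
$$z=F_0z+E_0y,\qquad u=Hz,\qquad H(I-F_0)^{-1}E_0=K .$$
Here $E_0$ and $H$ are local, and $F_0$ follows the communication network. In the order of computation, $F_0$ is strictly triangular, so $F_0-I$ is Hurwitz. Use the controller
$$\dot z=\theta\big((F_0-I)z+E_0y\big),\qquad u=Hz,$$
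which has the form (1).

The rest is a standard two-time-scale estimate [16]. Put $\Pi=(I-F_0)^{-1}E_0C$ and $\xi=z-\Pi x_r$. Then
$$\dot x_r=A_cx_r+BH\xi,\qquad \dot\xi=\theta(F_0-I)\xi-\Pi(A_cx_r+BH\xi).$$
Let $I_x$ and $I_\xi$ be the integrals of $\|x_r\|$ and $\|\xi\|$ over $[0,t_1]$. Variation of constants gives
$$I_x\le c\,(\|x(0)\|+I_\xi),\qquad I_\xi\le\frac c\theta\,(\|\xi(0)\|+I_x+I_\xi),$$
with $c$ independent of $\theta$ and $t_1$. For large $\theta$, it follows that $I_\xi\le(c'/\theta)(\|x(0)\|+\|z(0)\|)$, with $c'$ also independent of both.

All trajectories are therefore integrable on $[0,\infty)$, so the closed loop is Hurwitz. Finally,
$$x_r(t)-x_c(t)=\int_0^t\exp(A_c(t-t'))\,BH\xi(t')\,dt' .$$
The matrix exponential is bounded, so (2) holds for large $\theta$. ∎

### B. Local dimension for arbitrary physical networks

We can now prove the main result.

**Theorem 2.** Fix $0<\alpha\le1/2$. There is $\delta>0$, depending only on $\alpha$, such that for every connected communication network and every physical network with $N^\alpha\le k\le N^{1-\alpha}$,
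$$d^*=O\big(\lambda\min\{k,\sqrt N\}^{1-\delta}\big).$$

*Proof.* The gain $K$ has order $\nu N$ and at most $\nu^2kN$ nonzero entries. We may assume that $N$ is large. We prove two bounds.

*A bound below $k$.* Apply (O3) with $\kappa=\lceil\nu k\rceil$. The resulting $\kappa$-sparse matrix has at most $2\nu N\le\kappa^{1+1/\alpha}$ rows and columns. Proposition 1 and Lemma 5 give $d^*=O(\lambda k^{1-\delta_1})$ for some $\delta_1=\delta_1(\alpha)>0$.

*A bound below $\sqrt N$.* Put $q=\lceil16^{1/\alpha}\rceil$, and let $n=q^r$ be the largest power of $q$ not exceeding $N^{1/2-\alpha/4}$. Then $16^r\le n^\alpha\le N^{\alpha/2}$. Part 1 of Lemma 2 gives a partition with
$$R=nN^{-\alpha/2}\ge1,\qquad \gamma=2n^{-2/(q^4\ln q)} .$$
In Lemma 3, take $M=\nu N$ and $b=\lceil\nu N^{1-\alpha/2}/n\rceil=\Theta(n)$. Then $(nb)^2\ge\nu^2kN$, and
$$g=\Theta(N^{\alpha/2}),\qquad gR=O(n),\qquad n^2b^2/R=O(Nn).$$
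Choose $d=\max\{gR,\,b,\,n,\,\sqrt{\gamma N}\}$. The width is $\tilde O(d)$ and the cost (6) is $\tilde O(Nd)$. Moreover, $d=O(N^{1/2-2\delta_2})$ for some $\delta_2=\delta_2(\alpha)>0$. Lemma 5 gives $d^*=O(\lambda N^{1/2-\delta_2})$.

The theorem follows with $\delta=\min\{\delta_1,2\delta_2\}$. ∎

On a bounded-degree expander, the factor $\lambda=O(\log N)$ is absorbed by halving $\delta$. Theorem 1 with $M=N$ then gives the comparison with covers.

**Corollary 1.** Fix $0<\beta<1$, and let the agents communicate over a family of bounded-degree expanders. Include each physical link independently with probability $N^{\beta-1}$. There is $\delta>0$ such that $\chi\ge N^\delta d^*$ with probability tending to one.

### C. Limits of the reduction

**Theorem 3.**

1. For all networks, $d^*\ge\sqrt{k/(\Delta+1)}-1$.
2. For each fixed $\epsilon>0$ there is $\eta>0$ with the following property. If $k\le N^\eta$ and all physical links between distinct agents lie within a set of at most $k\sqrt N$ agents, then
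$$d^*=O(\lambda k^{1/2+\epsilon}\log N).$$

*Proof.* 1) Take the plant $\dot x=-x+u$, $y=x$. Every gain with $\|K\|<1$ is stabilizing, and those following $\mathcal E_p$ form a set of dimension $\nu^2kN$.

Fix such a gain and a sequence of controllers satisfying (2) with $\varepsilon\to0$. Pad each $z_i$ to dimension $d=d^*$ with decoupled stable states. Choose $\omega>0$ that is not an eigenvalue of any of the matrices $F$, and put $\hat K=H(\omega I-F)^{-1}E+J$. Taking Laplace transforms with $z(0)=0$ gives
$$\big\|((\omega+1)I-\hat K)^{-1}-((\omega+1)I-K)^{-1}\big\|\le\varepsilon/\omega .$$
Hence $\hat K\to K$.

So $K$ lies in the closure of the set of matrices $H\Phi^{-1}E+J$, where $\Phi$ is invertible and follows the communication network, and $H,E,J$ are block diagonal. This set is a rational image of at most $N(\Delta+1)(d+\nu)^2$ parameters. Semialgebraic maps and closure do not increase dimension [17, Sec. 2.8]. Therefore $\nu^2k\le(\Delta+1)(d+\nu)^2$, which implies the claim.

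2) Put $h=\lceil6/\epsilon\rceil$ and $\eta=1/(20h(h+1))$, and let $N$ be large. The blocks $K_{ii}$ take constant width and cost $O(N)$. By (O3), the rest of $K$ reduces to a $\kappa$-sparse matrix of order $M$, where
$$\kappa=\lceil\nu\sqrt N\rceil,\qquad M=\lceil2\nu k\sqrt N\rceil .$$
Let $R=2^{r/8}$ be the least power of two that is at least $\max\{2,\sqrt k\}$. Let $q$ be the largest integer such that $n=q^{2hr}$ satisfies $nR\ln(8M\kappa)\le\kappa$. Since $R^{16h(h+1)+1}=O(N^{17/40})$, we have $q\ge2^{h+1}$. Thus Lemma 4 applies, with $Q\ge R^{2h+2}$.

We also have $(1+1/q)^{2hr}\le2^r=R^8$. The maximality of $q$ gives $\kappa<nR^9\ln(8M\kappa)$, and so $M/n=O(R^{11}\log N)$. Hence $K_0$ has a circuit of width $O(R^{1+11/h}\log N)=O(k^{1/2+\epsilon}\log N)$ and cost $O(M\kappa/R)=O(NR)$.

Apply (O2) with $d=R$ to the diagonal blocks of all the $K_e$. Their total cost is
$$O\big(R^{2h}(M+M^2/(QR))\big)=O\big(R^{2h+2}\sqrt N+M^2/R^3\big)=O(NR).$$
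Lemma 5 completes the proof. ∎

**Remark 2.** Consider bounded-degree expanders. Theorems 1 and 3 show that $\chi\le N^{o(1)}(d^*+1)$ when $k=N^{o(1)}$ or $k=N^{1-o(1)}$. So a saving by a power of $N$ is impossible in these two regimes, and the range $0<\beta<1$ in Corollary 1 cannot be enlarged.

## V. A Numerical Example

The constructions are asymptotic, so we compute an exponent in place of a simulation. We take $k\le\sqrt N$, the range that ends where the two classical bounds meet.

**Theorem 4.** If the communication network is a bounded-degree expander, then every physical network with $k\le\sqrt N$ has $d^*=O(N^{0.48})$.

*Proof.* Use part 2 of Lemma 2 with $q=32$ and $\beta=0.235$, so that $n=2^{5r}$. Since $h_2(\beta)<0.787$, we may take $R=2^{0.21r}=n^{0.042}$. The Chernoff bound gives $\gamma\le2^{-rD}$, where
$$D=5\beta+(1-\beta)\log_2(32/31)-h_2(\beta)>0.42 .$$
Hence $\gamma\le n^{-0.084}$.

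In Lemma 3, choose $M=\nu N$, $n=\Theta(N^{1/2.084})$, $b=\lceil\nu N^{3/4}/n\rceil$ and $d=n$. Both $gR$ and $b$ are $O(N^{0.271})$, so the lemma applies for large $N$. The last two terms of (6) are
$$O(N^{3/2}n^{-0.042})=O(Nn),\qquad O(N^2n^{-1.084})=O(Nn).$$
Lemma 5 gives $d^*=\tilde O(n)$, and $1/2.084<0.48$. ∎

For a random physical network with link probability $1/(2\sqrt N)$ and expander communication, the designs compare as follows, with probability tending to one.

| Design | States per agent |
|---|---|
| Observer of the whole state | $\Omega(N)$ |
| Any cover, including two-sided covers | $\Omega(N^{1/2}/\log N)$ |
| Superposition | $O(N^{0.48})$ |
| Any controller (1), for the worst plant and gain | $\Omega(N^{1/4})$ |

## VI. Conclusions

Centralized performance can be recovered without one estimate per physical neighbor. Over a bounded-degree expander, every physical network with $N^\alpha\le k\le N^{1-\alpha}$ admits controllers whose local dimension is polynomially below $\min\{k,\sqrt N\}$. On random physical networks, no cover achieves this.

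The result concerns what is possible, and we do not propose it as a design for networks of practical size. It uses high gain, noise-free communication and centrally computed cancellations, and the exponent from Proposition 1 is very small. We have not determined the optimal exponent for general physical networks. In particular, it remains open whether $\sqrt k\,N^{o(1)}$ states per agent always suffice on expanders.
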